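\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Perfect sum-rank-metric codes with one matrix block:\\
constructions and sharp non-existence results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perfect codes over finite fields have been classified by their parameters in the Hamming metric and in the rank metric. The simplest sum-rank-metric spaces between these two extremes consist of one $n\times m$ block and $t-1$ blocks of size $1\times1$. Abiad, Khramova, Polak and Zullo recently showed that these spaces have no perfect codes whose radius is large in terms of $t$, and obtained a congruence condition for radius one.

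In this paper, we determine exactly how far these results can be improved. For every prime power $q$ and all $m\geq n\geq1$ with $m\geq2$, we find all parameters of non-trivial perfect codes in these spaces, linear or not. The radius is at most two. Radius two occurs only for the parameters of the Etzion--Greenberg codes, and every feasible parameter set of radius one is realized by an explicit linear code. For $n\geq2$, we also determine when the Ratio-type bound for minimum distance three is met with equality.
\end{abstract}

\section{Introduction}

The sum-rank metric measures a tuple of matrices by adding up the ranks of its entries. It contains the Hamming metric and the rank metric as extreme cases, and it is used in multishot network coding. One of the basic bounds on the size of a code in this metric is the Sphere-Packing bound~\cite{BGR}, and the codes that meet it are called perfect.

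Both extreme cases are well understood. In the Hamming metric over a finite field, the parameters of perfect codes were determined by van Lint, Tiet\"av\"ainen, and Zinoviev and Leontiev~\cite{vL,Tie,ZL}. In the rank metric there are only trivial perfect codes~\cite{Chi}. Much less is known in between. The problem was raised for the sum-rank metric by Mart\'inez-Pe\~nas~\cite{MP}, and partial non-existence results appear in~\cite{DRZ,SWS}. When every block has a single row, one obtains mixed perfect codes, for which necessary conditions were given in~\cite{Hed,vW,EG}. According to the recent account in~\cite{Etz}, the only known mixed perfect codes of radius two are those of Etzion and Greenberg~\cite{EG}.

Abiad, Khramova, Polak and Zullo~\cite{AKPZ} studied perfect codes in the space
\[
\X=\F_q^{n\times m}\times\F_q^{t-1},
\]
that is, for block sizes $\mathbf n=(n,1,\dots,1)$ and $\mathbf m=(m,1,\dots,1)$. Their volume estimates exclude large radii; for fixed $q,m,n$ they apply once the radius is at least of order $\sqrt t$. They also give a congruence for additive codes, and they deduce from the Ratio-type bound of~\cite{AKR} that radius one requires $t\equiv1\pmod q$. We find the best possible form of these statements. The case $m=1$ is the Hamming metric, so we assume $m\geq n\geq1$ and $m\geq2$. Our results are the following, and none of them assumes linearity.
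\begin{itemize}
\item We construct perfect codes of radius one for all feasible parameters. For $n\geq2$, the same construction covers all parameters for which the Ratio-type bound for distance three holds with equality (Theorems~\ref{thm:one} and~\ref{thm:RT}).
\item We prove that $\X$ has no non-trivial perfect code of radius at least three (Theorem~\ref{thm:three}). Thus the threshold of order $\sqrt t$ can be lowered to $3$, and no further.
\item We prove that a non-trivial perfect code of radius two exists if and only if $q=2$, $n=1$, $m$ is odd and $t=2^{m+1}+1$ (Theorem~\ref{thm:two}). These are the parameters of the codes in~\cite{EG}.
\end{itemize}

The construction is a short combination of the methods of Herzog and Sch\"onheim~\cite{HS} and Gabidulin~\cite{Gab}; the main work lies in the non-existence proofs. From the classical theory~\cite{Del,vL,Tie} we borrow Lloyd's theorem, the integrality of the coefficients of the Lloyd polynomial, and the comparison of the prime factors of its zeros. These tools do not suffice here. There is one Lloyd polynomial for each rank, and for large $n$ Lloyd's argument gives no integer zero of the one that carries the sphere-packing condition. We get around this with two local arguments (Lemma~\ref{l:anti} and Proposition~\ref{p:sparse}), and by comparing the zeros of four Lloyd polynomials (Lemma~\ref{l:gap}).

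\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the notation and proves a Lloyd-type theorem. Section~\ref{sec:one} contains the constructions. Radii at least three are treated in Section~\ref{sec:three}, and radius two in Section~\ref{sec:two}. We close with some remarks in Section~\ref{sec:concl}. The appendix contains a table of congruences that can be checked by hand.

\section{Preliminaries and existing bounds}\label{sec:prelim}

We first recall the bounds that we need, and then describe the spectrum of a perfect code.

\subsection{Codes and bounds}

Throughout, $q=p^e$ with $p$ prime, $m\geq n\geq1$, $m\geq2$, and
\[
Q=q^m,\qquad N=t-1\geq0,\qquad K=(q-1)N.
\]
The \textbf{weight} of $(X,y)\in\X$ is the rank of $X$ plus the Hamming weight of $y$. We write $\nu$ for the $p$-adic valuation, and call $x/p^{\nu(x)}$ the \textbf{$p'$-part} of $x$. Congruences between rational numbers modulo powers of $p$ are meant $p$-adically. We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $[s]=(q^s-1)/(q-1)$, and $\gb si$ is the Gaussian binomial coefficient. Let $k_i$ be the number of $n\times m$ matrices of rank $i$, so that
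\[
k_1=[n](Q-1),\qquad k_2=\gb n2(Q-1)(Q-q).
\]
There are $k=k_1+K$ words of weight one.

A code $C\subseteq\X$ is \textbf{perfect of radius $r$} if the balls of radius $r$ around its words partition $\X$. It is \textbf{non-trivial} if $r\geq1$ and $|C|\geq2$, which we always assume. Then $n+N\geq2r+1$. The volume $V$ of a ball divides $|\X|$ and is congruent to $1$ modulo $q-1$, so $V$ is a power of $q$. Deleting $\min\{n,2r\}$ rows is injective on $C$, which gives the Singleton bound
\begin{equation}\label{eq:S}
V\geq Q^{\min\{n,2r\}}.
\end{equation}
Let $\varepsilon=N\bmod q$. The \textbf{Ratio-type bound}, in the closed form of~\cite{AKR,AKPZ}, states that a code in $\X$ of minimum distance at least three satisfies
\begin{equation}\label{eq:RT}
|C|\leq|\X|\,\frac{k+(\varepsilon+1)(\varepsilon+1-q)}{(k+1+\varepsilon)(k+1+\varepsilon-q)}.
\end{equation}

\subsection{Eigenvalues of balls}

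The additive characters of $\X$ are indexed by its elements $(Y,y)$. Such a character has \textbf{level} $s=n-\operatorname{rk}Y$ and \textbf{Hamming weight} $x=\operatorname{wt}(y)$, and we put $v=N-x$. The trivial character has $(s,x)=(n,0)$. All operators below are convolutions, so the characters are their eigenvectors.

For a subspace $W\leq\F_q^n$, consider the sum of the translations by all matrices with column space in $W$. Let $U_i$ be the sum of these operators over all $W$ of dimension $i$. It has eigenvalue $\gb siQ^i$. Similarly, summing over the vectors supported in an $l$-set of Hamming coordinates, and then over all $l$-sets, gives an integer matrix $T_l$ with eigenvalue $q^l\binom vl$. The adjacency operators of the two factors of $\X$ are $A=U_1-[n]$ and $H=T_1-N$.

By the identity $\sum_j\gb aj z^j\prod_{l=0}^{a-j-1}(1-q^lz)=1$, the sum of all matrix translations, weighted by $z^{\operatorname{rk}X}$, equals $\sum_iU_iz^i\prod_{l=0}^{n-i-1}(1-q^lz)$. Its eigenvalue is
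\[
G_s(z)=\sum_i\gb siQ^iz^i\prod_{l=0}^{n-i-1}(1-q^lz).
\]
Convolution with the ball of radius $r$ therefore has eigenvalue
\begin{equation}\label{eq:Lam}
\Lambda_s(x)=[z^r]\,G_s(z)(1-z)^{x-1}(1+(q-1)z)^{N-x},
\end{equation}
where $[z^r]$ extracts a coefficient. Note that $\Lambda_n(0)=V$. Expanding $((1-z)+qz)^v$ gives
\begin{equation}\label{eq:lam}
\lambda_s(v):=\frac{r!}{q^r}\Lambda_s(N-v)=\sum_{j=0}^r(-1)^j\frac{(r)_j}{q^j}\,b_{s,j}\,(v)_{r-j},
\qquad b_{s,j}=[z^j]\,G_s(-z)(1+z)^{N-r+j-1}.
\end{equation}
This polynomial is monic with coefficients in $\Z[1/p]$, and the sum of its zeros is
\begin{equation}\label{eq:sum}
\binom r2+\frac rq\,b_{s,1},\qquad\text{where } b_{s,1}=N-r+[n]-[s]Q.
\end{equation}
Put $b_j=b_{0,j}$ and $E(z)=\prod_{i=1}^{n-1}(1+q^iz)=\sum_hE_hz^h$. Then $b_{s,j}\equiv b_j\pmod Q$, and
\begin{equation}\label{eq:b}
b_j=\sum_hE_h\binom{N-r+j}{j-h},\qquad E_h=q^{\binom{h+1}2}\gb{n-1}h.
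\end{equation}

\subsection{A Lloyd-type theorem}

Let $f$ be the indicator function of a perfect code $C$ of radius $r$, and let $\mu$ be the probability measure on characters proportional to $|\hat f|^2$. The trivial character has mass $1/V$. Since the convolution of $f$ with the ball is constant, every other character in the support of $\mu$ satisfies $\Lambda_s(x)=0$. In that case we say that $x$ \textbf{occurs} at level $s$.

A polynomial $F$ of total degree at most $2r$ in $[s]$ and $x$ is the eigenvalue of convolution with a function $\psi$ supported in the ball of radius $2r$. Hence
\begin{equation}\label{eq:mom}
\int F\,d\mu=\frac{\langle\psi*f,f\rangle}{|C|}=\psi(0)=\mathbb E F,
\end{equation}
where $\mathbb E$ is the average over all characters. Under $\mathbb E$, the variables $s$ and $x$ are independent. Moreover, $\gb si$ is a polynomial of degree $i$ in $[s]$, with mean $\gb niQ^{-i}$.

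\begin{lemma}\label{l:lloyd}
We have $N>r$, and at least $r-\floor{j/2}$ values of $x$ occur at each level $j\leq n$. In particular, $\lambda_0$ has $r$ distinct integer zeros, and
\begin{equation}\label{eq:w}
\nu(b_j)\geq w_j:=ej-\nu((r)_j)\qquad(1\leq j\leq r).
\end{equation}
\end{lemma}

\begin{proof}
Let $R$ be the monic polynomial whose zeros are the values occurring at level $j$, and suppose that $\deg R<r-\floor{j/2}$. If $j<n$, take
\[
F=\left(\gb sj-[j+1]\gb s{j+1}\right)R(x)^2.
\]
The first factor vanishes for $s<j$ and equals $\gb sj(1-[s-j])$ otherwise, so $\int F\,d\mu\leq0$. The mean of this factor is $\gb njQ^{-j}(1-[n-j]/Q)>0$. By \eqref{eq:mom}, $R$ vanishes on all of $\{0,\dots,N\}$. If $j=n$, the choice $F=\gb snxR(x)^2$ shows that $R$ vanishes on $\{1,\dots,N\}$. Both conclusions are impossible when $N\geq r$.

Suppose that $N<r$. By the above, every $x\in\{0,\dots,N\}$ occurs at level $0$. Evaluating \eqref{eq:lam} at $v=0,\dots,N$ gives $b_{r-N}=0$. However, $b_{r-N}=E_{r-N}\neq0$, because $r-N\leq n-1$. If $N=r$, then $n\geq2$, and the sum \eqref{eq:sum} of the $r$ distinct zeros of $\lambda_0$ exceeds $1+\dots+r$, which is impossible. So $N>r$. Finally, $\lambda_0\in\Z[v]$, which gives \eqref{eq:w}.
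\end{proof}

\section{Codes attaining the bounds for distance three}\label{sec:one}

One construction gives all the extremal codes of this section.

\begin{lemma}\label{l:con}
If $\rho\geq m\min\{n,2\}$ and $q^\rho>k$, then $\X$ contains a linear code of minimum distance at least three and size at least $|\X|/q^\rho$.
\end{lemma}

\begin{proof}
View the rows of $X$ as elements $X_i\in\F_Q$. If $n=1$, let $\phi(X)=X_1$. If $n\geq2$, choose $\F_q$-independent $g_1,\dots,g_n\in\F_Q$, and let $\phi(X)=(\sum g_iX_i,\sum g_i^qX_i)$, as in~\cite{Gab}. The rank-one matrix with rows $c_iy$ is sent to $(gy,g^qy)$, where $g=\sum c_ig_i\neq0$. This pair determines $g$ up to a factor in $\F_q^*$, and hence it determines the matrix.

Embed the target of $\phi$ in $\F_q^\rho$. The rank-one matrices use $k_1/(q-1)$ projective points. Since $q^\rho>k$, we can choose representatives $u_1,\dots,u_N$ of $N$ further points. The map $(X,y)\mapsto\phi(X)+\sum y_iu_i$ is injective on the ball of radius one, and its kernel is the required code.
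\end{proof}

The case $n=1$ of the next result is contained in~\cite{HS}.

\begin{theorem}\label{thm:one}
A non-trivial perfect code of radius one exists in $\X$ if and only if $k+1=q^\rho$ for an integer $\rho$, with $\rho\geq2m$ if $n\geq2$, and $\rho>m$ if $n=1$. The code can be taken to be linear.
\end{theorem}

\begin{proof}
Here $V=k+1$. Necessity follows from \eqref{eq:S}; note that $n=1$ and $\rho=m$ would give $N=0$ and $|C|=1$. Sufficiency follows from Lemma~\ref{l:con}.
\end{proof}

\begin{theorem}\label{thm:RT}
Let $n\geq2$. Some code in $\X$ of minimum distance at least three satisfies \eqref{eq:RT} with equality if and only if $k+1$ or $k+q$ equals $q^\rho$ for an integer $\rho\geq2m$.
\end{theorem}

\begin{proof}
As $k\equiv-1-N\pmod q$, we can write $k+1+\varepsilon=qw$, where $w-1\geq q^2+q-2$. The bound is $|\X|M/(q^2w(w-1))$, with
\[
M=qw-(\varepsilon+1)(q-\varepsilon)=q(w-1)-\varepsilon(q-1-\varepsilon).
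\]
Suppose that it is attained. Then any of $w$ and $w-1$ that is prime to $p$ divides $M$. Both subtracted terms are less than $w-1$, and the first is positive. Thus $p\mid w$, so $w-1$ divides $M$ and $\varepsilon\in\{0,q-1\}$. The bound is then $|\X|/(qw)$, with $qw\in\{k+1,k+q\}$. This number divides $|\X|$ and is $1$ modulo $q-1$, so it is a power of $q$. Deleting two rows shows that it is at least $Q^2$. The converse follows from Lemma~\ref{l:con}.
\end{proof}

\section{Non-existence of perfect codes of radius at least three}\label{sec:three}

In this section, $C$ is a perfect code of radius $r$ with indicator $f$. The binary case needs a separate argument, since \eqref{eq:w} says little when $q=2$.

\subsection{The binary case}

We begin by showing that the code is closed under complementing its Hamming part.

\begin{lemma}\label{l:anti}
If $q=2$ and $r\geq2$, then $C=C+(0,\mathbf1)$, and all zeros of $\Lambda_0$ are even.
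\end{lemma}

\begin{proof}
Let $f'$ be the indicator of $C'=C+(0,\mathbf1)$, and let $l=\floor{r/2}$. Up to a factor $2$, the functions $f\pm f'$ are the components of $f$ on the characters of even and of odd Hamming weight. One parity contains at most $l$ zeros of $\Lambda_0$. So for one of the signs, and some polynomial $R$ of degree exactly $l$, the function $h=R(H)f\pm R(H)f'$ has no component at level $0$. On the other levels, $A$ has eigenvalues at least $Q-[n]\geq1$.

Two points in the support of $R(H)f$ with the same Hamming part are at rank distance at least $2r+1-2l\geq3$. The same holds for $f'$. Hence every closed neighbourhood in the graph of $A$ contains at most two points of the support of $h$. It follows that $\langle Ah,h\rangle\leq\langle h,h\rangle$, and so $Ah=h$. If $h(u)\neq0$, then $u$ has a neighbour $u'$ with $h(u')=h(u)$. Since $m\geq2$, they have a common neighbour $u''$. But then $h(u'')=0$ and $(Ah)(u'')=2h(u)$, a contradiction. Thus $h=0$.

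Let $c\in C$. The function $R(H)f$ is non-zero at $c+(0,y)$ for every $y$ of weight $l$. Each such point therefore differs from a word of $C'$ in at most $l$ Hamming coordinates and nowhere else. That word is within distance $2l\leq r$ of $c$, so it is always the same word $c+(0,y')$. Suppose that $y'$ has weight $j$ with $1\leq j\leq2l$. Some $y$ is at distance $\min\{j+l,\,2N-j-l\}$ from $y'$, and this exceeds $l$ because $N>2l$. So $y'=0$, and $C=C'$. Consequently, no odd $x$ occurs.
\end{proof}

\begin{proposition}\label{p:bin}
If $q=2$, then $r\leq2$.
\end{proposition}

\begin{proof}
Put $J=N-2r$. Using $(1-z)^2=(1+z)^2-4z$ in \eqref{eq:Lam}, we get
\[
\Lambda_0(2y)=\sum_{j=0}^r(-4)^{r-j}\binom y{r-j}\beta_j,\qquad\beta_j=[z^j]\,E(-z)(1+z)^{J+2j}.
\]
Let $r\geq3$. By Lemma~\ref{l:anti}, all zeros in $y$ are integers, so
\[
\nu(\beta_j)\geq2j-\nu((r)_j)=j+\sigma(r)-\sigma(r-j),
\]
where $\sigma$ is the binary digit sum. Also, $E_1$ is even and $\beta_j\equiv\binom{J+2j}j-E_1\binom{J+2j}{j-1}\pmod4$. In computing these residues we may add a large power of $2$ to $J$, and so assume $J\geq0$.

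If $r=3$, then $4$ divides $\beta_1,\beta_2,\beta_3$. The first two conditions give $J\equiv4\pmod8$ and $E_1\equiv2\pmod4$. But then $\beta_3\equiv2\pmod4$.

Now let $2^{a+1}\leq r<2^{a+2}$ with $a\geq1$. Then $\beta_j$ is even for $2^a\leq j\leq2^{a+1}$, since $\sigma(r-j)\leq a+1$. Moreover $4\mid\beta_{2^a}$, since $\sigma(r-2^a)\leq\sigma(r)$. By Kummer's theorem, $\nu\binom{J+2j}j$ is the number of carries when $j$ is added to $J+j$. Let $i=J\bmod2^{a+1}$. If $0<i\leq2^a$, there is no carry for $j=2^{a+1}-i$. If $i>2^a$, there is none for $j=2^a$. So $i=0$, and the case $j=2^{a+1}$ then forces $2^{a+2}\mid J$. For $j=2^a$ there is now exactly one carry, and $\binom{J+2j}{j-1}$ is even. Thus $\beta_{2^a}\equiv2\pmod4$, a contradiction.
\end{proof}

\subsection{The non-binary case: reduction to $q=r\in\{3,4\}$}

For the rest of this section, let $q\geq3$ and $r\geq3$. We use repeatedly that $\nu(j!)\leq e(j-1)/2$ for $j\geq1$.

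Let $P$ be the least power of $p$ exceeding $r$. Choose $0\leq D<P$ so that $P$ divides the positive integer
\[
L=N-r+1+D.
\]
By \eqref{eq:b}, $b_j\equiv(-1)^j\binom Dj\pmod p$ for $j\leq r$. Hence \eqref{eq:w} gives
\begin{equation}\label{eq:div}
q^j\mid(r)_j\quad\text{whenever $j\leq r$ and }p\nmid\tbinom Dj.
\end{equation}
For $j=P/p$ we have $\nu((r)_j)=\nu(j!)<j$, so $D<P/p\leq r$ by Lucas' theorem. Therefore $q^D\mid(r)_D$. Since $\nu((r)_D)\leq\nu((D-1)!)+\max_{i<D}\nu(r-i)$, we obtain:
\begin{equation}\label{eq:big}
\text{if $D\geq2$, then some power of $p$ lies in }[q^{(D+2)/2},\,r].
\end{equation}
In all cases, $r\geq2D+1$.

For $D<j\leq r$, let $u_j=\binom{L+j-D-1}{j-D-1}$, which is $1$ modulo $p$. Splitting the sum \eqref{eq:b} after $h=D$ gives
\begin{equation}\label{eq:split}
\frac{b_j}{u_j}=\frac{\Theta(j)}{(j)_{D+1}}+\eta_j,\qquad\Theta(j)=\sum_{h=0}^DE_h\,(L)_{D+1-h}\,(j)_h.
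\end{equation}
Here $\eta_j=0$ if $n\leq D+1$. Otherwise $\eta_j\equiv p^\gamma\pmod{p^{\gamma+1}}$, where $\gamma=e\binom{D+2}2$. We have $\nu(\Theta(0))=\nu(L)+\nu(D!)$, and the $h$-th term of $\Theta(j)/\Theta(0)$ has valuation at least $e\binom{h+1}2-\nu\binom Dh$. Thus
\begin{equation}\label{eq:const}
\Theta(j)/\Theta(0)\equiv1\pmod p\qquad\text{if $D\leq2$ or }(q,D)=(3,4).
\end{equation}

We first treat the case in which $n$ is large compared with $D$.

\begin{lemma}\label{l:largen}
If $n\geq D+2$, then $q=r\in\{3,4\}$ and $D=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a finite list.} Suppose that $j>D$ and $w_j>\gamma$ for all $j\in[r-D-1,r]$. By \eqref{eq:w} and \eqref{eq:split}, $\Theta(j)/(D+1)!+p^\gamma\binom j{D+1}$ vanishes modulo $p^{\gamma+1}$ at these $D+2$ points. Its $(D+1)$-th difference is $p^\gamma$, a contradiction. This applies when $r\geq(D+1)(D+4)$, because $w_j\geq ej-e(r-1)/2$. It also applies to $(q,r,D)=(3,27,3)$, where $w_j\geq11$ and $\gamma=10$. By \eqref{eq:div} and \eqref{eq:big}, the remaining cases are
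\begin{gather*}
D=0,\ r=3;\qquad D=1,\ q\mid r,\ r\leq9;\\
D=2,\ (q,r)\in\{(3,9),(4,16),(4,17)\};\qquad D=4,\ (q,r)=(3,27).
\end{gather*}

\emph{Step 2: the last two coefficients.} In these cases \eqref{eq:const} holds and $\nu(D+1)\leq\nu(r)$. Suppose that $w_{r-1}>\gamma$. Then $\Theta(j)/(j)_{D+1}\equiv-p^\gamma\pmod{p^{\gamma+1}}$ for $j=r-1$ and $j=r$. Taking the ratio gives $1-(D+1)/r\equiv1\pmod p$, which is false. Hence $e(r-1)-\nu(r!)\leq\gamma$. This leaves the two cases in the statement and the five cases in the table below.

\emph{Step 3: reduction modulo $p$.} In these five cases $e=1$, $w_r\leq\gamma+1$, $w_{r-1}=w_r-1$, and $w_j\leq w_r-2$ for $j\leq r-2$. Also, $\nu((j)_{D+1})\leq\nu((r)_{D+1})$ for $D<j<r$, with strict inequality for $j=r-1$. The first term in \eqref{eq:split} has valuation at least $w_r-1$ for $j=r$. It therefore has valuation greater than $w_j$ for $D<j<r$. So, modulo $p$ and up to an additive constant,
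\[
\lambda_0(v)\equiv\sum_{j=0}^D\binom Dj\frac{(r)_j}{p^j}(v)_{r-j}+(-1)^{r-1}r!\,p^{\gamma+1-r}v.
\]
The right-hand sides are as follows.
\[
\begin{array}{c|l}
(q,r,D)&\lambda_0\text{ modulo $p$, up to an additive constant}\\\hline
(3,3,0)&v^3+v\\
(3,6,1)&v\,(v)_5+v\\
(5,5,1)&(v-3)(v)_4-v\\
(3,9,2)&(v)_7\,(v^2+1)\\
(3,27,4)&(v)_{23}\,(y-1)(y^3+y^2+2),\quad y=v-23
\end{array}
\]
We claim that no choice of the constant makes these split over $\F_p$, which contradicts Lemma~\ref{l:lloyd}. The first two permute $\F_3$, so they would have to become $(v-c)^r$; but their derivatives are non-zero. The third takes the values $0,4,3,2,0$ at $v=0,\dots,4$, and the sum of its zeros is $4$. It would have to become $v^4(v-4)$, but its linear coefficient is $2$. The last two vanish on $\F_3$, so the constant must be zero, and their last factors are irreducible.
\end{proof}

Next we study level $n$. Let $Z$ be the set of integer zeros of $\Lambda_n$ in $[1,N]$.

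\begin{lemma}\label{l:zeros}
If $D\leq2$, then $\nu(L)\geq er-\nu((r-1)!)$. For every $D$, the elements of $Z$ exceed $N/3$, and they exceed $N/2$ if $q\geq4$. Their $p'$-parts are distinct, and the product of these parts divides $r!$.
\end{lemma}

\begin{proof}
Let $D\leq2$. By Lemma~\ref{l:largen}, either $\eta_r=0$, or $(w_r,\gamma)$ is $(2,3)$ or $(5,6)$. So \eqref{eq:split} and \eqref{eq:const} give $\nu(\Theta(0))\geq w_r+\nu((r)_{D+1})$, and hence
\[
\nu(L)\geq w_r+\nu(r)=er-\nu((r-1)!)\geq e(r+2)/2.
\]
If $D\geq3$, then $\eta_j=0$ and $r\geq16$. As $\Theta(0)$ is an integer combination of $\Theta(r-D),\dots,\Theta(r)$, we get $\nu(L)\geq e(r-D)-\nu(r!)$. By \eqref{eq:big}, $L\geq q^{(r+5)/2}/r^2\geq16r$. Since $N=L+r-1-D$, both cases yield
\begin{equation}\label{eq:N}
N\geq10(r-1)\ \text{ if }q=3,\qquad N\geq16(r-1)\ \text{ if }q\geq4.
\end{equation}
(For $q=3$ and $r\leq4$, use that $27\mid L$, and that $D=0$ if $r=4$.)

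We have $\Lambda_n(x)=\sum_ik_i\mathcal K_{r-i}(x-1)$, where the $\mathcal K_j$ are the $q$-ary Krawtchouk polynomials of length $N-1$. By their three-term recurrence, $j!\,\mathcal K_j$ is the characteristic polynomial, evaluated at $\mathcal K_1$, of a symmetric tridiagonal matrix. Its diagonal entries are $(q-2)i$ and its off-diagonal entries are $\sqrt{(q-1)i(N-i)}$, with $i<j$. Thus $\Lambda_n(x)>0$ whenever
\[
\mathcal K_1(x-1)=K+1-qx>(q-2)(r-1)+2\sqrt{(r-1)K}.
\]
By \eqref{eq:N}, this holds for $x\leq N/3$ if $q=3$, and for $x\leq N/2$ if $q\geq4$. In particular $Z\subseteq(N/p,N]$, so the $p'$-parts are distinct. Finally, $\prod_{x\in Z}x$ divides $\lambda_n(N)=r!V/q^r$ in $\Z[1/p]$.
\end{proof}

\begin{lemma}\label{l:smalln}
For every $n$, we have $q=r\in\{3,4\}$ and $D=1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:largen} we may assume that $n\leq D+1$. Let $g=\floor{n/2}$ and $h=\floor{r/p}$. If $g\geq2$, then $D\geq2g-1$, and \eqref{eq:big} gives $h\geq\lceil3^{g-1/2}\rceil\geq g^2+g$.

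Let $\Pi$ be the product of the $r-h$ integers in $[1,r]$ that are prime to $p$. By Lemmas~\ref{l:lloyd} and~\ref{l:zeros}, the $p'$-parts of the elements of $Z$ are at least $r-g$ distinct integers, with product at most $\Pi\,h!$. If $h>g$, their product exceeds $\Pi\,r^{h-g}$. Since $h!\leq g!\,(r/2)^{h-g}$, this gives $2^{h-g}<g!$, which fails both for $g\leq1$ and for $g\geq2$.

Thus $h\leq g\leq1$. If $g=1$, then $D\geq1$ and $r\geq p$, so $h=g$ in both cases. The $p'$-parts are then exactly the integers in $[1,r]$ prime to $p$. For $p\geq5$ they include $1$ and $2$, which is impossible for two numbers in $(N/2,N]$. So $p\leq3$, $h=g=1$ and $r<2p$. This forces $D=1$ and $q=r=3$.
\end{proof}

\subsection{The cases $q=r=3$ and $q=r=4$}

In the two remaining cases, Lemma~\ref{l:zeros} gives $N=L+1$ with $27\mid L$, and $N=L+2$ with $128\mid L$, respectively. In both cases $b_{s,1}\equiv-1\pmod q$.

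\begin{lemma}\label{l:2r}
We have $n\geq2r$.
\end{lemma}

\begin{proof}
Every $x\in Z$ exceeds $9$ and has $p'$-part dividing $r!$, so it is divisible by $q$. We claim that $|Z|\leq1$. Suppose that $x_1,x_2\in Z$ are distinct, and note that $V\geq(q-1)^r\binom Nr$.

For $q=3$, the third zero of $\Lambda_n$ is $2V/(9x_1x_2)$. It exceeds $2$ and has $p'$-part $1$ or $2$, so it is also divisible by $3$. But the three zeros have sum $1$ modulo $3$, by \eqref{eq:sum}.

For $q=4$, the other two zeros have integer sum. Their product $3V/(32x_1x_2)$ exceeds $6$ and has $p'$-part $1$ or $3$, so it is divisible by $4$. Hence $4$ divides the coefficient of $x^2$ in $\lambda_n(N-x)$. On the other hand, $b_{n,2}\equiv\binom L2+E_1L+E_2\equiv0\pmod{16}$. By \eqref{eq:lam}, this coefficient agrees modulo $4$ with that of $(2-x)_4+(2-x)_3=x^2(x-1)(x-2)$, which is $2$. This proves the claim.

Now suppose that $n<2r$. By Lemma~\ref{l:lloyd}, exactly one value $x_1$ occurs at level $n$. Applying \eqref{eq:mom} to $F=\gb snq(x_1-x)$ gives
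\[
qx_1-K=qx_1Q^n/V.
\]
So $qx_1-K$ is a positive integer with the same $p'$-part as $x_1$. For $q=3$ it is $7$ modulo $9$, and for $q=4$ it is $10$ modulo $16$. In neither case can its $p'$-part divide $r!$.
\end{proof}

For large $n$ we argue with the code itself. The idea is that a certain spectral projection of $f$ has small denominators, and is therefore too sparse for its spectrum.

\begin{proposition}\label{p:sparse}
The case $q=r\in\{3,4\}$, $D=1$, $n\geq2r$ does not occur.
\end{proposition}

\begin{proof}
By \eqref{eq:sum}, the sum of the $r$ zeros of $\lambda_0$ is not divisible by $p$. Hence some zero $v_0$ is the only one in its residue class modulo $p$. Let $g\neq0$ be the orthogonal projection of $f$ onto the span of the characters with $v\equiv v_0\pmod p$. Its values lie in $\Z[1/p]$.

\emph{Step 1: $p^wg$ is integer-valued, where $w=5$ for $q=3$ and $w=14$ for $q=4$.} Let $c=w_r$, which is $2$ or $5$, and let $\mathcal R$ be the ring generated by $1$ and $p^{-c}U_1,\dots,p^{-c}U_n$. The product $U_iU_{i'}$ is an integer combination of the $U_l$ with $i\leq l\leq i+i'$. Pairs of subspaces that meet non-trivially contribute multiples of $Q$. The other pairs contribute a multiple of $q^{ii'}U_{i+i'}$, since a subspace of dimension $i$ has $q^{ii'}$ complements in a space of dimension $i+i'$. By induction, a product of $j$ of the operators $U_1,\dots,U_n$ is an integer combination of terms $q^{\binom l2}Q^{j-l}U_i$ with $1\leq l\leq\min\{i,j\}$. As $p^c\mid Q$, the denominators in $\mathcal R$ divide $p^{c'}$, where $c'=\max_l(cl-e\binom l2)$ is $3$ or $9$.

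Let $\mathsf v=T_1/q$, which has eigenvalue $v$. Replacing $\gb siQ^i$ by $U_i$ in \eqref{eq:lam} gives a monic polynomial $\lambda\in\mathcal R[v]$ of degree $r$, and $\lambda(\mathsf v)f$ is the constant function $r!/q^r$. Given $F\in\Z[v]$, divide it by $\lambda$ with remainder. The quotient acts on constant functions as an integer. The remainder is an $\mathcal R$-combination of the operators $(\mathsf v)_l=l!\,T_l/q^l$ with $l<r$, whose denominators divide $p^c$. So $p^{c+c'}F(\mathsf v)f$ is integer-valued. For $F=1-(v-v_0)^{(p-1)p^j}$, the functions $F(\mathsf v)f$ converge $p$-adically to $g$ as $j\to\infty$. This proves Step~1. In particular, $\|g\|_1\leq p^w\|g\|_2^2$.

\emph{Step 2: $K\geq Q^2$.} A word of weight $j$ has at least $j$ neighbours of weight $j-1$, so $V\leq\sum_{j\leq r}k^j/j!\leq(k+r)^r/r!$. If $K<Q^2$, then $k+r<\frac32Q^2$, and so $V<Q^{2r}$. This contradicts \eqref{eq:S}.

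\emph{Step 3: the contradiction.} Let $\theta=Q-[n]>Q/2$ and $\xi=qv_0-N$. The operator $(\theta-A)(H-\xi)^2$ has eigenvalue $Q(1-[s])q^2(v-v_0)^2$, which is non-positive on the support of $\hat g$. It is convolution with a function $\psi$ supported in the ball of radius $3\leq r$. The convolution kernel of $(H-\xi)^2$ takes the values $K+\xi^2$, $q-2-2\xi$ and $2$ at weights $0$, $1$ and $2$. So $\psi(0)=\theta(K+\xi^2)$, and for $u\neq0$ Step~2 gives
\[
\frac{|\psi(u)|}{\psi(0)}\leq\max\left\{\frac1\theta,\ \frac{2+2|\xi|}{K+\xi^2}\right\}\leq\frac2Q.
\]
The balls around codewords are disjoint. Hence $\psi*f$ equals $\psi(0)$ on $C$, and has absolute value at most $2\psi(0)/Q$ elsewhere. Since $\langle f,g\rangle=\|g\|_2^2$, we get
\[
0\geq\langle\psi*g,g\rangle=\langle\psi*f,g\rangle\geq\psi(0)\Bigl(\|g\|_2^2-\frac2Q\|g\|_1\Bigr)\geq\psi(0)\|g\|_2^2\Bigl(1-\frac{2p^w}Q\Bigr).
\]
The right-hand side is positive, because $Q\geq3^6$ for $q=3$ and $Q\geq2^{16}$ for $q=4$.
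\end{proof}

Combining Proposition~\ref{p:bin}, Lemmas~\ref{l:smalln} and~\ref{l:2r}, and Proposition~\ref{p:sparse}, we obtain the main result of this section.

\begin{theorem}\label{thm:three}
For every prime power $q$, all $m\geq n\geq1$ with $m\geq2$, and all $t\geq1$, the space $\X$ has no non-trivial perfect code of radius at least three.
\end{theorem}

\section{Perfect codes of radius two}\label{sec:two}

We now let $C$ be a perfect code of radius $r=2$, so that
\begin{equation}\label{eq:V}
V=1+k_1+k_2+K(1+k_1)+\tfrac12K(K-q+1).
\end{equation}
We have $G_s(z)=1+\theta_sz+\pi_sz^2+\cdots$, with $\theta_s=[s]Q-[n]$ and $\pi_s=\gb s2Q^2-[s][n-1]Q+q\gb n2$. Completing the square in \eqref{eq:Lam} gives $8\Lambda_s(x)=(2qx-Y_s)^2-\Delta_s$, where
\[
Y_s=2\theta_s+2K+4-q,\qquad\Delta_s=(q-2)^2+4(q-1)(N-1)+4\bigl(\theta_s^2-2\pi_s-(q-2)\theta_s\bigr).
\]
Put $a=2q^{n-1}+q-2$ and $\alpha_s=[s]^2-2\gb s2$. Then
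\begin{equation}\label{eq:disc}
\begin{aligned}
\Delta_0&=(q-2)^2+4(q-1)(N-1)+4\,\frac{q^{2n}-1}{q^2-1}+4(q-2)[n],\\
\Delta_s&=\Delta_0+4Q(\alpha_sQ-[s]a).
\end{aligned}
\end{equation}
Here $\alpha_1=1$, $\alpha_2=(q+1)^2-2$ and $\alpha_3=q^2(q+1)^2-1$. By Lemma~\ref{l:lloyd}, $\Delta_s$ is a perfect square for $s\leq\min\{n,3\}$.

Write $Y=Y_n$. The zeros of $\Lambda_n$ have product $2V/q^2$ and sum $Y/q$. This sum exceeds the corresponding sum at level $0$ by $2[n]Q/q$. So it is an integer, and by Lemma~\ref{l:anti} it is even if $q=2$. Hence $\nu(Y-2)=\nu(2)$. Put $d=\nu(Y/q)$. From $Y^2-\Delta_n=8V$ we obtain
\begin{equation}\label{eq:kappa}
Y(Y-2)=8V+\kappa,\qquad\kappa:=\Delta_n-2Y=q^2-6q+4\bigl(k_1^2-2k_2-(q-1)k_1\bigr).
\end{equation}
Thus $d=\nu(\kappa/2q)$ whenever $\nu(\kappa)<\nu(8V)$. Note also that
\begin{equation}\label{eq:kmod}
\kappa\equiv q^2-6q+4q^n+4\sum_{i=1}^{n-1}q^{2i}\pmod{4Q}.
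\end{equation}

\subsection{At most three rows}

For $n\leq3$, both zeros of $\Lambda_n$ are positive integers, and their $p'$-parts divide $2$. This allows us to argue as for equal alphabets; see~\cite{vL,Ben}.

\begin{lemma}\label{l:n1}
If $n=1$, then $q=2$, $N=2Q$, and $m$ is odd.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:lloyd}, $\Lambda_1$ has zeros $x_1<x_2\leq N$. As $V>KQ$, we have $x_1\geq2V/(q^2N)>2$. So $p$ divides both zeros, and $d\geq1$. For $q\geq3$, however, \eqref{eq:kmod} gives $\nu(\kappa)=\nu(2q)$ and $d=0$.

Hence $q=2$, both zeros are powers of $2$, and \eqref{eq:kappa} reads $(x_2-x_1)^2-(x_1+x_2)=Q(Q-3)$. Comparing valuations gives $x_1=Q$, and then $(x_2-2Q)(x_2-1)=0$. So $3Q=Y/2=Q+N$. Finally, $\Delta_0=4N=8Q$ is a square, so $m$ is odd.
\end{proof}

\begin{lemma}\label{l:n23}
If $n\geq2$, then $n\geq4$. Moreover, $d=2$ if $q=3$; $d=1$ if $q=2$ or $q=3^e\geq9$; and $d=0$ otherwise.
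\end{lemma}

\begin{proof}
Deleting two rows leaves a code of minimum distance at least three. This gives the Projective Sphere-Packing bound~\cite{BGR}, namely $V\geq Q^2(1+[n-2](Q-1)+K)$. Also,
\[
1+k_1+k_2\leq\gb n2Q^2\leq Q^2\bigl(1+[n-2](Q-1)\bigr).
\]
By \eqref{eq:V}, $K\geq2(Q^2-1-k_1)+q-1$. So $K>Q^2$ for $q\geq3$, and $K\geq13$ for $q=2$.

For $q\neq3$, the stated values of $d$ follow from \eqref{eq:kappa} and \eqref{eq:kmod}. For $q=3$, we have $V>Q^3$ and $\kappa\equiv27+4\cdot3^n$ modulo $\gcd(Q,81)$. Directly, $\kappa=9\cdot383$ if $m=n=2$, and $\kappa=81\cdot4807$ if $m=n=3$. Thus for $q=3$ we get $d=1$ if $n=2$, $d=3$ if $m=n=3$, and $d=2$ otherwise.

Suppose that $n\leq3$. One zero of $\Lambda_n$ has valuation at most $d$. It is therefore at most $2p^d$, and at most $2$ if $q=2$. On the other hand, each zero exceeds the product of the zeros divided by their sum, which is $2V/(qY)$. Since $V>K(k+1)/2$ and $Y\leq2(k+1)$, each zero exceeds $K/(2q)$. This is a contradiction in every case.
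\end{proof}

\subsection{At least four rows}

For $n\geq4$, the four numbers $\Delta_0,\dots,\Delta_3$ are squares, and all of them are congruent to $Y^2$ modulo $4Q$. We show that their square roots are too close $p$-adically for their size.

\begin{lemma}\label{l:gap2}
If $n\geq4$, then $q\neq2$.
\end{lemma}

\begin{proof}
Let $q=2$. As $d=1$, we can write $\Delta_s=4\delta_s^2$ with $\delta_s\equiv2\pmod8$. Then $\nu(\delta_s+\delta_0)=2$, and $\delta_s^2-\delta_0^2=Q(\alpha_sQ-2^n[s])$ with $(\alpha_1,\alpha_2,\alpha_3)=(1,7,35)$. So $4Q\mid\delta_s-\delta_0$.

If $m>n$, then $0<\delta_1^2-\delta_0^2<Q^2<\delta_2^2-\delta_0^2<7Q^2$. Hence $|\delta_1+\delta_0|<Q/4$ and $|\delta_2+\delta_0|<7Q/4$. This gives $0<|\delta_2-\delta_1|<2Q$, which is impossible.

If $m=n$, then $\delta_2^2-\delta_0^2=4Q^2$ forces $|\delta_2+\delta_0|=4$, and so $|\delta_0|=Q^2/2-2$. In the same way, $\delta_3^2-\delta_0^2=28Q^2$ forces $|\delta_0|\in\{7Q^2/2-2,\ Q^2/2-14\}$, a contradiction.
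\end{proof}

For $q\geq3$ we use divided differences, in a $p$-adic version of a standard argument for integer points on curves (cf.~\cite{BP}).

\begin{lemma}\label{l:gap}
If $n\geq4$, then either $q=3$ and $m\leq10$, or $q\in\{9,27\}$ and $m\leq5$, or $q=81$ and $m=4$.
\end{lemma}

\begin{proof}
We have $q\geq3$, and for $q=3$ we may assume that $m\geq7$. Write $u\approx u'$ if $u/u'\equiv1$ modulo $p$, or modulo $4$ when $p=2$. We can choose integers $y_0,\dots,y_3$ with $y_s^2=\Delta_s$ and $y_s+y_{s'}\approx2Y$ for all $s,s'$. They all have the same parity.

Let $y[\,\cdot\,]$ denote their divided differences at the nodes $\tau=[s]$. By \eqref{eq:disc}, $\Delta_s$ is a quadratic polynomial in $\tau$, because
\[
\alpha_s=\tau+\beta\tau(\tau-1),\qquad\beta=\frac{(q+2)(q-1)}{q(q+1)}.
\]
Here $\nu(\beta)=\nu(2/q)$ and $\nu(a)=\nu(2)$. It follows that $y[s,s+1]\approx-2aQ/Y$. The Leibniz rule gives
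\begin{align*}
(y_s+y_{s+2})\,y[s,s+1,s+2]&=4\beta Q^2-y[s,s+1]\,y[s+1,s+2],\\
(y_0+y_3)\,y[0,1,2,3]&=-y[0,1]\,y[1,2,3]-y[0,1,2]\,y[2,3].
\end{align*}
In the first line, $4\beta Q^2$ has larger valuation than the product. So $y[0,1,2]\approx y[1,2,3]$, and both have valuation $\nu(8Q^2/Y^3)$. By the second line, $y[0,1,2,3]$ has valuation $\nu(32Q^3/Y^5)$. Thus the integers
\begin{align*}
I_2&=y_2-(q+1)y_1+qy_0=q[2]\,y[0,1,2],\\
I_3&=y_3-[3]y_2+q[3]y_1-q^3y_0=q^3[2][3]\,y[0,1,2,3]
\end{align*}
are non-zero, and $I_2$ is even. We obtain $|I_3|\geq Q^3/(q^2p^{5d})$ and $|I_2|\geq2Q^2/(q^2p^{3d})$. If $p=2$, then even $|I_2|\geq8Q^2/q^2$.

Since $a<Q$, we have $\Delta_0<\Delta_1<\Delta_2<\Delta_3$. Two of $y_0,y_1,y_2$ have the same sign. Their difference is a non-zero multiple of $2Q/(qp^d)$, and their squares differ by less than $4\alpha_2Q^2$. Hence $|y_0|<\alpha_2qp^dQ$, and \eqref{eq:disc} gives
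\[
|y_s|<qp^dQ\sqrt{\alpha_2^2+4(q+1)^2}<2q^3p^dQ\qquad(s\leq3).
\]
The absolute values of the coefficients of $I_3$ add up to at most $3q^3$. So $|I_3|<6q^6p^dQ$, and therefore $Q^2<6q^8p^{6d}$. By Lemma~\ref{l:n23}, this gives $m\leq10$ for $q=3$, $m\leq5$ for $q\in\{9,27\}$, and $m=4$ otherwise.

Finally, let $m=n=4$ and $q\geq4$. We claim that $V\leq Q^4$. The last paragraph of the proof of Lemma~\ref{l:n23} shows that $\Lambda_n$ has no integer zero. So level $n$ has mass $1/V$, and $Q^n/V=\langle U_nf,f\rangle/|C|\geq1$, as claimed. By \eqref{eq:V}, $K^2<2Q^4$. Then \eqref{eq:disc} gives $\Delta_0<6Q^2$, $\Delta_1<10Q^2$ and $\Delta_2<4(q+1)^2Q^2$. Thus $|I_2|<8(q+1)Q\leq10qQ$. Comparing with the lower bounds, we find that $p$ is odd and $q<5p^{3d}$. So $q\in\{9,27,81\}$.
\end{proof}

We can now complete the case of radius two.

\begin{theorem}\label{thm:two}
Let $m\geq n\geq1$ and $m\geq2$. The space $\X$ has a non-trivial perfect code of radius two if and only if $q=2$, $n=1$, $m$ is odd and $t=2^{m+1}+1$.
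\end{theorem}

\begin{proof}
For every odd $m\geq3$, Etzion and Greenberg~\cite{EG} constructed a perfect mixed code of radius two with $2^{m+1}$ binary coordinates and one coordinate over an alphabet of size $2^m$. This gives existence.

For the converse, by Lemmas~\ref{l:n1} and~\ref{l:n23} it remains to exclude the triples $(q,m,n)$ in Lemma~\ref{l:gap}. If $q=3$, then $\Delta_s-\Delta_0\equiv4Q(Q-a)[s]\pmod5$, and $[s]\equiv0,1,4,3$ for $s=0,1,2,3$. There are only three squares modulo $5$, so $3^m\equiv2\cdot3^{n-1}+1\pmod5$. For $4\leq n\leq m\leq10$, this leaves
\[
(m,n)\in\{(5,5),(7,6),(9,5),(9,9),(10,7)\}.
\]
For these five cases and the seven cases with $q\in\{9,27,81\}$, Table~\ref{tab} gives a prime $\ell$ modulo which no value of $N$ makes $\Delta_0,\dots,\Delta_3$ squares and $V$ a power of $q$.
\end{proof}

Theorems~\ref{thm:one}, \ref{thm:three} and~\ref{thm:two} together determine all parameters. For a block with at least two rows, the answer is as follows.

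\begin{corollary}
Let $m\geq n\geq2$. The space $\F_q^{n\times m}\times\F_q^{t-1}$ has a non-trivial perfect code of radius $r$ if and only if $r=1$ and
\[
t=1+\frac{q^\rho-1}{q-1}-\frac{(q^n-1)(q^m-1)}{(q-1)^2}\qquad\text{for some integer }\rho\geq2m.
\]
\end{corollary}

\section{Concluding remarks}\label{sec:concl}

We determined the parameters of all non-trivial perfect codes for $\mathbf n=(n,1,\dots,1)$ and $\mathbf m=(m,1,\dots,1)$ with $m\geq2$. The non-existence results of~\cite{AKPZ} for this family extend to every parameter set except those of Theorems~\ref{thm:one} and~\ref{thm:two}, and codes exist for all of these.

Some questions remain. We have classified parameters, and it would be interesting to know whether every perfect code of radius two in these spaces arises from the construction of~\cite{EG}. Our proofs also depend on there being only one block larger than $1\times1$. A natural next case is that of two such blocks.

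\appendix
\section{Table}

The entries below are obtained by reducing \eqref{eq:V} and \eqref{eq:disc} modulo $\ell$. The column $N$ lists all residues for which $\Delta_0,\dots,\Delta_3$ are squares modulo $\ell$, where zero counts as a square. The last column gives the corresponding values of $V$, none of which is a power of $q$ modulo $\ell$. In the rows marked ``none'', the three differences already rule out four squares, so $\Delta_0$ and $V$ are not needed.

\begin{table}[h]
\centering
$\begin{array}{|c|c|c|c|c|c|}\hline
(q,m,n)&\ell&\Delta_0&(\Delta_s-\Delta_0)_{s=1,2,3}&N&V\\\hline
(3,5,5)&13&8N+10&(7,5,0)&8&6\\
(3,7,6)&11&&(7,1,4)&\text{none}&\\
(3,9,5)&13&8N+10&(2,9,0)&7&8\\
(3,9,9)&13&8N+6&(6,12,0)&3,\ 7&6,\ 8\\
(3,10,7)&23&8N+8&(5,4,18)&0&10\\
(9,4,4)&5&&(4,2,1)&\text{none}&\\
(9,5,4)&5&&(4,2,1)&\text{none}&\\
(9,5,5)&5&2N&(0,2,2)&2&2\\
(27,4,4)&7&&(3,6,2)&\text{none}&\\
(27,5,4)&7&&(5,6,4)&\text{none}&\\
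(27,5,5)&7&6N+4&(0,6,6)&2,\ 3&0,\ 3\\
(81,4,4)&11&N+9&(5,2,7)&0&7\\\hline
\end{array}$
\caption{The twelve remaining cases in the proof of Theorem~\ref{thm:two}.}
\label{tab}
\end{table}

\end{document}
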